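# Entropy and late times in the Krylov basis for disordered spin systems and the SYK model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The late-time plateau of spread complexity is usually computed by assuming a smooth Lanczos spectrum, or by replacing the Hamiltonian with a random matrix. We derive it for few-body Hamiltonians on $K$ qubits without either step. We first treat finite-range spin systems with on-site fields and independent disorder in every coupling, which may be polynomially weak. In any dimension and at any fixed positive temperature, the plateau of the thermofield double is $Z(\beta/2)^2/Z(\beta)$ up to a power of $K$. This is the exponential of the Rényi entropy of order $1/2$. To the same accuracy, the complexity of a typical thermal eigenstate is its inverse Boltzmann probability. For the SYK model of fixed even degree $q$, both statements hold up to factors $e^{O(\sqrt K)}$ above a temperature that depends only on $q$. We also prove that the SYK Lanczos coefficients descend, in mean square, along the curve predicted by the density of states. The main tool is a dimension-free Harnack inequality for the Coulomb energy of a Gibbs distribution.

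## 1 Introduction

The Lanczos algorithm turns quantum evolution into hopping along a chain. The mean position on this chain is the spread complexity [2], and its late-time value depends on Lanczos coefficients of exponentially high order. Balasubramanian, Magan and Wu [1] conjectured that in chaotic systems the local means and covariances of these coefficients are those of Random Matrix Theory (RMT). Assuming that the coefficients vary slowly, they expressed the plateau through the density of states. They also introduced the complexity of an energy eigenstate, and proposed extending the analysis to the SYK model.

Much of the interest comes from gravity. If complexity measures the size of a black hole interior, its growth should stop at a scale set by the entropy. Calculations in matrix models support this [4,5,6], and [4] finds a plateau somewhat above the exponential of the thermodynamic entropy. For numerical work on spin chains, see [1,7].

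Thermodynamics alone cannot imply such a result. Add to any system an idle spin in a very small field, so that its $N$ levels form close pairs. As the field tends to zero, the first $N/2$ Krylov vectors of the thermofield double span the symmetric combinations within the pairs. Every eigenstate then has half its weight beyond depth $N/2$. The plateau is of order $N$ at every temperature, although the partition function has only doubled.

One must therefore control near-degeneracies among exponentially many levels using polynomially many couplings. A much stronger estimate of this kind is taken as a hypothesis in Imbrie's work on many-body localization [14]. We prove an estimate that suffices for Krylov dynamics. For the thermofield double on $K$ qubits it gives, with high probability,
$$
\log(1+\mathcal C_{\rm plateau})=2\log Z(\beta/2)-\log Z(\beta)+\text{error}. \tag{1}
$$
The error is $O(\log K)$, at every fixed $\beta$, for finite-range spin systems with on-site fields and independent disorder in all couplings. It is $O(\sqrt K)$ for the SYK model of fixed even degree $q$ when $\beta\le c_0/\sqrt q$. For SYK we also prove, in mean square, the part of the conjecture of [1] that concerns local means.

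The rigorous results on Lanczos coefficients closest to ours concern random matrices [8,9], or assume that the levels are separated [10,11,12]. Subharmonicity was used to control densities of states by Craig and Simon [16], and discriminants were used to control spacings in Anderson models by Imbrie and Mavi [15]. Our new ingredient is an inequality that carries Boltzmann weights. It therefore resolves the exponentially small part of the spectrum that matters at finite temperature.

Sec. 2 defines the models and states the results. In Sec. 3 we bound the clustering of levels, and in Sec. 4 we deduce the plateau and the eigenstate complexities. Sec. 5 treats the descent of the SYK Lanczos spectrum. Sec. 6 discusses what remains open.

## 2 Many-body Hamiltonians and the Lanczos approach

### 2.1 The Krylov basis

Let $E_1<\dots<E_N$ be the distinct eigenvalues of $H$, which we call its *levels*, and put $Z(\beta)=\sum_ie^{-\beta E_i}$. Write the initial state as $|\psi\rangle=\sum_i\sqrt{w_i}\,|E_i\rangle$, where $|E_i\rangle$ is its normalized projection on the $i$th eigenspace. If all $w_i>0$, orthonormalizing the vectors $H^n|\psi\rangle$ gives the Krylov basis $|K_0\rangle,\dots,|K_{N-1}\rangle$. In this basis $H$ is tridiagonal, with diagonal entries $a_n$ and hoppings $b_n>0$.

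The matrix $T_{in}=|\langle K_n|E_i\rangle|^2$ is doubly stochastic. The infinite-time average of the probability of site $n$ is $\sum_iw_iT_{in}$. As in [1], the eigenstate complexities and the plateau are
$$
\mathcal C_i=\sum_n n\,T_{in},\qquad \mathcal C_{\rm plateau}=\sum_iw_i\,\mathcal C_i .
$$
The thermofield double (TFD), evolved on one side, has $w_i=e^{-\beta E_i}/Z(\beta)$.

### 2.2 The models

**Lattice models.** The $K$ qubits form a cube in $\mathbb Z^d$, and
$$H=\sum_{P\in\mathcal P}J_PP .$$
Here $\mathcal P$ is any set of non-identity Pauli strings of diameter at most $R$ that contains every on-site field $Z_x$. The couplings are independent. Each has a density supported in $[-J_0,J_0]$ with total variation at most $K^\kappa$. The parameters $d,R,J_0,\kappa$ are fixed. For example, one may take any finite-range Hamiltonian with bounded couplings and add independent uniform noise of size $K^{-100}$ to each coupling and field.

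**The SYK model.** Fix an even $q\ge4$ and Majorana operators $\chi_1,\dots,\chi_{2K}$ with $\chi_a^2=1$. On the full Fock space let
$$
H=\sum_{|I|=q}J_I\Gamma_I,\qquad \Gamma_I=i^{q/2}\chi_{i_1}\cdots\chi_{i_q}.
$$
The $J_I$ are independent centered Gaussians of variance $K/\binom{2K}{q}$. Thus $\mathbb E\operatorname{tr}H^2=K$, where $\operatorname{tr}$ is the normalized trace.

A *subsystem* of $k$ qubits keeps only the terms supported on $k$ chosen sites, or on $2k$ chosen Majoranas with $k\ge q$. Its generic multiplicity $g$ is defined as $2$ for SYK with $4\mid q$ and $4\nmid k$, and as $1$ in every other case. Lemma 5 shows that almost surely it has $2^k/g$ levels, each of multiplicity $g$.

Call an initial state *admissible* if $w_i\ge e^{-K^2}$ for all $i$. A Haar-random state is admissible with probability tending to one. So is the TFD at bounded $\beta$, because $\|H\|=O(K)$; for SYK this follows from Lemma 7.

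Throughout, $K$ is large. Positive constants $C,c$ may depend on the fixed parameters and on $\beta$, unless they are called absolute.

### 2.3 Results

**Theorem 1.** *Fix $\beta>0$. For a lattice model put $\Lambda=K^{C}$. For SYK put $\Lambda=e^{C\sqrt K}$ and assume $\beta\le c_0/\sqrt q$, where $c_0>0$ is absolute. For a suitable $C$, with probability $1-O(K^{-2})$, every admissible state satisfies*
$$
\frac{Z(\beta/2)^2}{1+\log N}\;\le\;\sum_ie^{-\beta E_i}(1+\mathcal C_i)\;\le\;\Lambda\, Z(\beta/2)^2 . \tag{2}
$$
*In particular, (1) holds for the TFD with error $O(\log\Lambda)$.*

In the units of [18] our normalization is $\mathcal J=q$, so the SYK range is $\beta\mathcal J\le c_0\sqrt q$.

**Corollary 2.** *Suppose that $2\beta$ is in the range of Theorem 1, and work on the event given by that theorem at $2\beta$. Let $p_i=e^{-\beta E_i}/Z(\beta)$. For any admissible state, draw $(i,n)$ with probability $p_iT_{in}$. Then, with probability $1-O(1/K)$,*
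$$
\log(1+\mathcal C_i)=-\log p_i+O(\log\Lambda),\qquad \log(1+n)=-\log p_i+O(\log\Lambda).
$$

For the TFD at inverse temperature $\beta$, this $n$ is the late-time position on the chain. Its logarithm follows $\beta E_i+\log Z(\beta)$, whose mean is the thermodynamic entropy $S$. The logarithm of the mean position follows instead the Rényi entropy $S_{1/2}=2\log Z(\beta/2)-\log Z(\beta)$. By Taylor's formula,
$$
S_{1/2}-S=\int_{\beta/2}^{\beta}(2s-\beta)\,(\log Z)''(s)\,ds .
$$
This difference is extensive whenever the energy variance is extensive over that interval.

For the last result let $\omega_b$ be the arcsine law on $[-2b,2b]$, and put
$$b(x)=\sqrt{\tfrac12\log(1/x)} .$$
Writing a planar Gaussian in polar coordinates shows that $\int_0^1\omega_{b(x)}\,dx$ is the standard Gaussian law $\rho$. So $a(x)=0$ and $b(x)$ solve the integral equation of [1,3] for a Gaussian density of states.

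**Theorem 3.** *For SYK with fixed even $q\geq 4$ and any admissible initial states, the following limits hold in probability as $K\to\infty$. First,*
$$
\frac1N\sum_{n=0}^{N-1}\frac{a_n^2}{K}+\frac1N\sum_{n=1}^{N-1}\Big(\frac{b_n}{\sqrt K}-b(n/N)\Big)^2\longrightarrow0 . \tag{3}
$$
*Second, for every bounded continuous $f$,*
$$
\frac1N\sum_if\Big(\frac{E_i}{\sqrt K}\Big)\frac{\mathcal C_i}{N}\longrightarrow\int f(y)\,\frac{e^{-y^2/2}}{\sqrt2}\,\rho(dy). \tag{4}
$$
*Third, for the TFD at $\beta=\theta/\sqrt K$ with $\theta\ge0$ fixed, $\mathcal C_{\rm plateau}/N\to\frac12e^{-\theta^2/4}$.*

## 3 Level clustering at finite temperature

We measure clustering with the screened Coulomb potential
$$\phi(z)=\log|\coth z| .$$
It is positive and superharmonic in the strip $|\operatorname{Im}z|<\pi/4$. On the real line it decays exponentially and satisfies $\log^+(1/|x|)\le\phi(x)\le\log(1+1/|x|)$. For a Hermitian matrix with levels $E_i$, define
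$$
\Psi(H)=\sum_{i\ne j}e^{-(E_i+E_j)/2}\,\phi(E_i-E_j),\qquad
\mathcal G(H)=\frac{\Psi(H)}{\big(\sum_ie^{-E_i/2}\big)^2}.
$$
The goal of this section is to show that, under the hypotheses of Theorem 1,
$$
\mathcal G(\beta H)\le\Lambda\quad\text{with probability }1-O(K^{-2}). \tag{5}
$$

### 3.1 A Harnack inequality

**Proposition 4.** *Let $H_0,V$ be Hermitian and $H(t)=H_0+tV$. Suppose $H(t)$ has at most $N$ levels for every real $t$, and exactly $N$ at $t=0$. Then, for an absolute constant $C$,*
$$
\int_0^1\mathcal G(H(t))\,dt\le Ce^{C\|V\|}\,\mathcal G(H_0).
$$

*Proof.* We first show that if $\|V\|\le1/100$, then
$$
\int_{-1}^1\Psi(H(t))\,dt\le20\pi\,\Psi(H_0). \tag{6}
$$

*The surface.* Outside a finite set of complex $t$, the matrix $H(t)$ has exactly $N$ distinct eigenvalues. There the triples $(t,E,E')$, with $E\ne E'$ eigenvalues of $H(t)$, form a covering with $N(N-1)$ sheets. Complete it to a branched covering $X\to\mathbb C$, possibly disconnected. The functions $E,E'$ are locally bounded, so they extend holomorphically to $X$.

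By Rellich's theorem [25], near every real $t$ the eigenvalues are holomorphic functions of $t$ that are real on the real axis. Hence no branch point lies over $\mathbb R$. Taking the expectation of $H(t)$ in an eigenvector gives $|\operatorname{Im}E|\le\|V\|\,|\operatorname{Im}t|$. Put $u=(E+E')/2$. Then $|\operatorname{Im}u|\le|\operatorname{Im}t|/100$, and over the real axis $u'=du/dt$ is real with $|u'|\le1/100$.

*The test function.* On the closed upper half-plane, minus the origin, let
$$h(t)=-\log t-\frac{it}{10},\qquad 0\le\arg t\le\pi .$$
Over $0<|t|\le2$ define
$$
f=\operatorname{Re}\big(e^{-u}h(t)\big)\quad(\operatorname{Im}t\ge0),\qquad
f=\operatorname{Re}\big(e^{-u}\,\overline{h(\bar t)}\big)\quad(\operatorname{Im}t\le0).
$$
Both formulas give $e^{-u}\log(1/|t|)$ over the real axis. So $f$ is continuous, and it is harmonic away from that axis.

Since $|\operatorname{Im}h|<4$, the upward normal derivative on the axis is
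$$
-\operatorname{Im}\frac{d}{dt}\big(e^{-u}h\big)=e^{-u}\Big(\frac1{10}+u'\operatorname{Im}h\Big)\ge\frac{e^{-u}}{20}.
$$
The downward derivative is the same, by reflection. Thus $f$ is subharmonic over $0<|t|<2$, and its Laplacian is at least $\frac1{10}e^{-u}\,dt$ along the real axis.

Near a point $x\in X$ over $t=0$, the function $f-e^{-u(x)}\log(1/|t|)$ is bounded, so it extends subharmonically. Over $|t|=2$ we have $\operatorname{Re}h\le-\log2+\frac15$ and $|\operatorname{Im}u|\le\frac1{50}$. On the upper half of this circle,
$$
e^{\operatorname{Re}u}f=\cos(\operatorname{Im}u)\operatorname{Re}h+\sin(\operatorname{Im}u)\operatorname{Im}h<0 ,
$$
and the lower half is the same.

Therefore $f_+=\max(f,0)$ has compact support over $|t|<2$, and
$$
\Delta f_+=\mu-2\pi\sum_{x:\,t(x)=0}e^{-u(x)}\delta_x
$$
for a positive measure $\mu$. Since $f>0$ over $(-1,1)$, we have $\mu\ge\frac1{10}e^{-u}\,dt$ there.

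*Green's identity.* For $\eta>0$ the function
$$F_\eta=-\tfrac12\log\big(|\tanh(E-E')|^2+\eta\big)$$
is smooth and superharmonic over $|t|<2$. Hence $\langle\Delta f_+,F_\eta\rangle=\int f_+\Delta F_\eta\le0$. As $\eta\downarrow0$, $F_\eta$ increases to $\phi(E-E')\ge0$. Monotone convergence gives
$$
\frac1{10}\int_{-1}^1\Psi(H(t))\,dt\le\int\phi(E-E')\,d\mu\le2\pi\Psi(H_0),
$$
which is (6).

*Iteration.* For general $V$ put $r=\min\{1,1/(100\|V\|)\}$. For $x=0$ and for all but finitely many other real $x$, (6) gives
$$\int_{x-r}^{x+r}\Psi(H(t))\,dt\le20\pi r\,\Psi(H(x)).$$
Average this over $x\in I_k=[kr/2,(k+1)r/2]$ to get $\int_{I_{k+1}}\Psi\le40\pi\int_{I_k}\Psi$. The case $x=0$ bounds $\int_{I_0}\Psi$, and $O(1+\|V\|)$ such intervals cover $[0,1]$. Finally, each level moves at speed at most $\|V\|$, so the denominator of $\mathcal G$ changes by a factor of at most $e^{\|V\|}$. ∎

### 3.2 Two consequences of randomness

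The first is a crude bound on gaps.

**Lemma 5.** *A subsystem $B$ of $k$ qubits has all multiplicities divisible by $g$, for all real couplings. Almost surely it has $M=2^k/g$ levels $F_a$, and*
$$
\mathbb E\,\frac1{M^2}\sum_{a\ne a'}\log^+\frac1{|F_a-F_{a'}|}\le C\log K . \tag{7}
$$

*Proof.* When $g=2$, the antiunitary particle-hole symmetry either exchanges the parity sectors or squares to $-1$ [17]. In both cases all multiplicities are even.

Next we exhibit couplings that give $M$ levels. On the lattice, use generic fields $Z_x$ alone. For SYK, use the terms that are products of $q/2$ of the commuting operators $i\chi_{2x-1}\chi_{2x}$. These distinguish all occupation states if $q/2$ is odd, and all states up to a global flip if $q/2$ is even.

This leaves the case $4\mid q$, $4\mid k$. Take the direct sum of $k/4$ copies of the extended Hamming code of length eight, a self-dual binary code of dimension $k$. The Majorana monomials of its words span a maximal abelian algebra. Its words of weight $q$ span the code. Indeed, combine weight-four words from $q/4$ different copies and vary one of them; in each copy the weight-four words span, and each is a sum of two others. A generic combination of the corresponding commuting $\Gamma_I$ therefore has simple spectrum.

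It follows that $D=\det(\operatorname{Tr}B^{a+a'})_{0\le a,a'<M}$ is a nonzero polynomial in the couplings. It has integer coefficients and degree $M(M-1)$. Where it does not vanish, there are $M$ levels and $D=g^M\prod_{a\ne a'}|F_a-F_{a'}|$.

Each coupling $J$ has density at most $K^C$, so $\mathbb E\log|J-z|\ge-C\log K$ for every $z\in\mathbb C$. Factor $D$ in the first coupling, integrate over it, and repeat with the leading coefficient. The process ends at a nonzero integer, so $\mathbb E\log D\ge-CM^2\log K$. Together with $\mathbb E\log(2+2\|B\|)\le C\log K$, this gives (7). ∎

By Markov's inequality, the smallest gap $\Delta_B$ satisfies
$$
\log(1/\Delta_B)\le K^44^k\quad\text{with probability }1-O(K^{-3}). \tag{8}
$$

The second consequence is an approximate invariance under dilation. Dilating a density $p$ by $s$ changes it in $L^1$ by at most $|\log s|$ times the total variation of $xp(x)$. There are polynomially many couplings, so we can fix $\xi=K^{-C}$ with the following property.

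**Dilation property.** *Multiply any fixed set of couplings by one independent variable $s$, uniform on $[1-\xi,1]$. Then the joint law of the couplings changes by at most $K^{-3}$ in total variation.*

### 3.3 Removing one block at a time

Split a subsystem as $A+B+V$. Here $B$ contains the terms inside a block of $\ell$ qubits, $A$ contains those outside it, and $V$ couples the two. For SYK we take $4\mid\ell$. Then $B$ has generic multiplicity one, and $A$ has the same generic multiplicity as the whole subsystem. In both models $A$ and $B$ act on different tensor factors.

Let $F_a$ be the levels of $B$, and put $\pi(B)=\max_a e^{-\beta F_a/2}/\sum_{a'}e^{-\beta F_{a'}/2}$.

**Lemma 6.** *With probability $1-O(K^{-3})$,*
$$
\mathcal G\big(\beta(A+B+V)\big)\le K^{C_1}e^{C_2\beta\|V\|}\Big(\pi(B)\,\mathcal G(\beta A)+4^\ell\Big). \tag{9}
$$
*Here $C_2$ is absolute, and $C_1$ does not depend on the subsystem or the block.*

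*Proof.* The levels of $A+B$ are sums of a level of $A$ and a level of $B$. Pairs that use the same level of $B$ contribute at most $\pi(B)\mathcal G(\beta A)$ to $\mathcal G(\beta(A+B))$.

For the other pairs, replace $B$ by $sB$. Each difference has the form $x+sy$ with $|y|\ge\Delta_B$. It is smaller than $\eta$ in modulus with probability at most $2\eta/(\xi\Delta_B)$. Take a union bound over at most $4^K$ pairs and use the dilation property. With probability $1-O(K^{-3})$, all these differences for $A+B$ exceed $e^{-CK}\Delta_B$. By (8) they contribute at most $K^C4^\ell$ in total.

On this event $A+B$ has the maximal number of levels, so Proposition 4 applies:
$$
\mathbb E_s\,\mathcal G\big(\beta(A+B+sV)\big)\le C\xi^{-1}e^{C\beta\|V\|}\,\mathcal G\big(\beta(A+B)\big).
$$
Now use Markov's inequality, the bound $\|V\|\le2\|sV\|$, and the dilation property for $V$. ∎

The recursion (9) contracts when the entropy of the block outweighs its coupling to the rest.

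**Proof of (5) for lattice models.** We first show that $\pi(B)\le e^{-c\ell}$. Apply the channel $\varrho\mapsto(1-\epsilon)\varrho+\epsilon\,\mathbb 1/2$ to each qubit of a ground state of $B$. The energy rises by at most $C\epsilon\ell$. The minimal output entropy of depolarizing channels is additive [19], so the resulting state has entropy at least $\ell\,h_2(\epsilon/2)$, where $h_2$ is the binary entropy. For a small fixed $\epsilon$, the Gibbs variational principle gives
$$
-\log\pi(B)\ge\ell\,\big(h_2(\epsilon/2)-C\beta\epsilon\big)\ge c\ell .
$$

Partition the cube into boxes with sides between $r$ and $2r$, where $r=\lceil(C_3\log K)^{1/d}\rceil$. Remove the boxes one at a time. At each step $\|V\|\le Cr^{d-1}=o(\log K)$ and $\pi(B)\le K^{-cC_3}$. For large $C_3$, (9) becomes
$$\mathcal G(\beta(A+B+V))\le\tfrac12\mathcal G(\beta A)+K^C .$$
The last box has $\mathcal G\le K^C$ by (8). There are at most $K$ steps, so (5) follows. ∎

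A block of SYK has no small boundary. We use instead that the terms containing a given Majorana mostly anticommute. Grouping terms in this way and applying Cauchy–Schwarz is an idea of Hastings and O'Donnell [20].

**Lemma 7.** *Let $W$ be the sum of a fixed collection of SYK terms, each meeting a given set of $2\ell$ Majoranas. With probability at least $1-e^{-K}$,*
$$\|W\|\le\sqrt{2q}\,\ell+C_q\,\ell^{1/2}K^{1/4}.$$

*Proof.* Write $W=\sum_{a=1}^{2\ell}W_a$, where every term of $W_a$ contains the $a$th Majorana of the set. Let $\tau^2$ be the variance of a coupling and $m=\binom{2K-1}{q-1}$, so that $m\tau^2=q/2$. Two terms of $W_a$ anticommute unless they share a second index. Hence $W_a^2$ is a sum of at most $C_qm^2/K$ products $J_IJ_{I'}\Gamma_I\Gamma_{I'}$.

Put $z(\lambda)=\mathbb E\operatorname{tr}e^{\lambda W}$. Gaussian integration by parts reads
$$\mathbb E\big[(J_IJ_{I'}-\tau^2\delta_{II'})F\big]=\tau^4\,\mathbb E\,\partial_I\partial_{I'}F .$$
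For $F=\operatorname{tr}(\Gamma_I\Gamma_{I'}e^{\lambda W})$, Duhamel's formula and Hölder's inequality give $|\partial_I\partial_{I'}F|\le\lambda^2\operatorname{tr}e^{\lambda W}$. Therefore
$$
\mathbb E\operatorname{tr}\big(W_a^2e^{\lambda W}\big)\le\big(q/2+C_q\lambda^2/K\big)\,z(\lambda).
$$
By Cauchy–Schwarz, $z'/z\le\ell\,(\sqrt{2q}+C_q\lambda/\sqrt K)$ for $\lambda\geq0$. Since $W$ and $-W$ have the same law, $\mathbb P(\|W\|>x)\le2^{K+1}z(\lambda)e^{-\lambda x}$. So with probability at least $1-e^{-K}$,
$$\|W\|\le\sqrt{2q}\,\ell+C_q\lambda\ell/\sqrt K+3K/\lambda .$$
Choose $\lambda=K^{3/4}\ell^{-1/2}$. ∎

**Proof of (5) for SYK.** Take $\ell=4\lceil C_4\sqrt K\rceil$, with $C_4$ so large that Lemma 7 gives $\|B\|,\|V\|\le3\sqrt q\,\ell$. We have $\pi(B)\le2^{-\ell}e^{\beta\|B\|}$. The coefficient of $\mathcal G(\beta A)$ in (9) is therefore at most
$$
K^{C_1}\exp\Big(\big[3(C_2+1)\beta\sqrt q-\log2\big]\,\ell\Big).
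$$
This is below $1/2$ when $\beta\sqrt q\le c_0$, for an absolute $c_0$. The other term in (9) is at most $e^{C\sqrt K}$. Remove blocks until between $\ell$ and $2\ell$ qubits remain, and apply (8) to those. ∎

## 4 The plateau values

**Proof of Theorem 1.** The lower bound is Arıkan's guessing inequality [21] in another form. Since $T$ is doubly stochastic, Cauchy–Schwarz gives
$$
Z(\beta/2)^2=\Big(\sum_{i,n}e^{-\beta E_i/2}T_{in}\Big)^2\le\sum_ie^{-\beta E_i}(1+\mathcal C_i)\cdot\sum_{n=0}^{N-1}\frac1{1+n}.
$$

For the upper bound we isolate each eigenstate with a polynomial, as in the classical convergence theory of the Lanczos method [22]. Rescaling $H$ does not change the Krylov basis, so we use units in which $\beta=1$. Let $L=CK\ge2$ bound the width of the spectrum. Define
$$
\mathcal N_i=\{j:0<|E_j-E_i|\le1\},\qquad \Phi_i=\sum_{j\in\mathcal N_i}\phi(E_i-E_j).
$$
Since $\phi(1)>1/4$, we have $|\mathcal N_i|\le4\Phi_i$. Consider
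$$
Q(E)=\Big(1-\frac{(E-E_i)^2}{L^2}\Big)^{m}\prod_{j\in\mathcal N_i}\frac{E-E_j}{E_i-E_j},\qquad
m=\Big\lceil L^2\big[(1+4\log L)\Phi_i+K^2+\log N\big]\Big\rceil .
$$
Then $Q(E_i)=1$, and $Q$ vanishes at the levels indexed by $\mathcal N_i$. At every other level,
$$|Q|\le e^{-m/L^2}e^{(1+4\log L)\Phi_i}\le e^{-K^2}/N .$$

By admissibility, $w_i^{-1/2}Q(H)|\psi\rangle$ is within $1/N$ of $|E_i\rangle$. This vector lies in the span of $|K_0\rangle,\dots,|K_{\deg Q}\rangle$. So $|E_i\rangle$ has weight at most $N^{-2}$ beyond depth $\deg Q$, and
$$
1+\mathcal C_i\le\deg Q+2\le K^C(1+\Phi_i).
$$
Multiply by $e^{-E_i}$ and sum:
$$
\sum_ie^{-E_i}(1+\mathcal C_i)\le K^C\big(Z(1)+e^{1/2}\Psi(H)\big)\le K^CZ(1/2)^2\big(1+e^{1/2}\mathcal G(H)\big).
$$
Now apply (5). The events used depend only on $H$, so the bound holds for all admissible states at once. ∎

### 4.1 Eigenstate complexity

**Proof of Corollary 2.** Theorem 1 at $2\beta$ gives $\sum_ip_i^2(1+\mathcal C_i)\le\Lambda$. The left side is the mean of both $(1+n)p_i$ and $(1+\mathcal C_i)p_i$. So each is at most $K\Lambda$, except with probability $1/K$.

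In the other direction,
$$
\mathbb P\big((1+n)p_i\le K^{-2}\big)\le\sum_n\frac{K^{-2}}{1+n}\sum_iT_{in}=O(1/K).
$$
If $(1+\mathcal C_i)p_i\le K^{-2}/2$, then by Markov's inequality $(1+n)p_i\le K^{-2}$ with conditional probability at least $1/2$. So this event also has probability $O(1/K)$. ∎

## 5 The descent of the SYK Lanczos spectrum

The constants in Theorem 3 require clustering to be negligible, which is more than (5) gives. On the other hand, only the center of the spectrum now matters. Write $\hat H=H/\sqrt K$ and $e_i=E_i/\sqrt K$, and let $\rho_K=N^{-1}\sum_i\delta_{e_i}$.

### 5.1 The density of states

The convergence $\rho_K\to\rho$ is known [23], but we need a rate. Put $\varphi(s)=\operatorname{tr}e^{is\hat H}$ and $\bar\varphi=\mathbb E\varphi$. Integration by parts gives
$$
\bar\varphi'(s)=-\binom{2K}{q}^{-1}\sum_I\int_0^s\mathbb E\operatorname{tr}\big(e^{ir\Gamma_I\hat H\Gamma_I}\,e^{i(s-r)\hat H}\big)\,dr .
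$$
Only terms that meet $I$ can anticommute with $\Gamma_I$, so $\mathbb E\operatorname{tr}(\Gamma_I\hat H\Gamma_I-\hat H)^2\le C/K$. Duhamel's formula then gives $|\bar\varphi'+s\bar\varphi|\le Cs^2/\sqrt K$, and hence $|\bar\varphi-e^{-s^2/2}|\le C|s|/\sqrt K$.

The Gaussian Poincaré inequality and the orthonormality of the $\Gamma_I$ give $\operatorname{Var}\varphi(s)\le s^2/\binom{2K}q$. Esseen's smoothing inequality, with cutoff $K^{1/4}$, now bounds the expected Kolmogorov distance by $CK^{-1/4}$. Thus, with probability tending to one,
$$
\sup_y\big|\rho_K(-\infty,y]-\rho(-\infty,y]\big|\le K^{-1/8}. \tag{10}
$$
Also $\operatorname{tr}\hat H^2\to1$ in probability, by the law of large numbers.

### 5.2 Close pairs are negligible

Let $\gamma=K^{-1/3}$. For a matrix with $N$ levels put $G=N^{-2}\sum_{i\ne j}\phi\big(\gamma(E_i-E_j)\big)$.

**Lemma 8.** *$G(H)\to0$ in probability.*

*Proof.* Split $H=A+B+V$ with $4\mid\ell$ and $\log_2K\le\ell<\log_2K+4$. By the dilation property it suffices to treat $A+sB+s'V$, with $s,s'$ independent and uniform on $[1-\xi,1]$. The bounds below hold with probability tending to one.

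Lemma 7 gives $\|B\|,\|V\|\le K^{3/10}$. In $G(A+sB)$, pairs that use the same level of $B$ contribute $2^{-\ell}G(A)$. By (7) this is at most $(\log K)^2/K$.

Every other difference is $x+sy$, where $x$ is a difference of levels of $A$ and $y\ne0$ is one for $B$. If $|x|>K^{2/5}$, its potential is at most $e^{-K^c}$. The matrix $A$ is a multiple $1+o(1)$ of an SYK Hamiltonian. So by (10) only a fraction $O(K^{-1/10})$ of its pairs have $|x|\le K^{2/5}$. For these we use
$$
\mathbb E_s\,\phi\big(\gamma(x+sy)\big)\le C\log K+\log^+(1/|y|).
$$
With (7) for $B$ and Markov's inequality, we obtain $G(A+sB)\le K^{-1/20}$.

Almost surely $A+sB$ has $N$ levels. Let $E_i(t)$ be the levels of $A+sB+tV$, and set
$$P(t)=\prod_{i\ne j}\tanh\big(\gamma(E_i(t)-E_j(t))\big).$$
Since $\gamma\|V\|\to0$, we have $|P|\le1$ on $|t|\le2e$. Being symmetric in the levels, $P$ extends holomorphically to this disc.

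We use Cartan's estimate [24, Ch. I, Theorem 11]. If $f$ is holomorphic on $|t|\le2e$, $f(0)=1$ and $0<\eta\le1$, then
$$\log|f(t)|\ge-\big(2+\log\tfrac{3e}{2\eta}\big)\log\max|f|$$
for $|t|\le1$, outside discs whose radii sum to at most $4\eta$. Apply this to $P/P(0)$ with $\eta=\xi/K$. For real $t$ we have $G=-N^{-2}\log|P|$, so
$$G(A+sB+s'V)\le C(\log K)\,G(A+sB)\longrightarrow0. \qquad ∎$$

By passing to subsequences, we may assume that (10), $\operatorname{tr}\hat H^2\to1$ and Lemma 8 hold almost surely. The rest of the argument for (3) is deterministic.

Write $\log^+(\delta/|x|)=\int_0^\delta\mathbf 1_{|x|<r}\,dr/r$ and average over the pairs $x=e_i-e_j$. The range $r<K^{-1/6}$ contributes at most $G(H)$. By (10), the remaining range contributes at most $\delta+CK^{-1/8}\log K$. Thus, for $0<\delta<1$,
$$
\limsup_{K\to\infty}\frac1{N^2}\sum_{i\ne j}\log^+\frac{\delta}{|e_i-e_j|}\le\delta . \tag{11}
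$$

### 5.3 From levels to Lanczos coefficients

This step adapts the potential theory of discrete orthogonal polynomials [10,11,12] and a convexity argument of Simon [13].

**Proof of Theorem 3.** Let $\hat a_n,\hat b_n$ be the Lanczos coefficients of $\hat H$. The two standard expressions for the Hankel determinant of its moments give
$$
\prod_{n=1}^{m-1}\hat b_n^{\,2(m-n)}=\sum_{|S|=m}\ \prod_{i\in S}w_i\prod_{\substack{i,j\in S\\ i\ne j}}|e_i-e_j| .
$$
Fix $0<y\le1$ and take $m=\lfloor yN\rfloor$. The measure $\sigma_y=\int_0^y\omega_{b(x)}\,dx$ is dominated by $\rho$. By selecting the right share of levels in each interval of finer and finer partitions, we can choose $S$ with $N^{-1}\sum_{i\in S}\delta_{e_i}\to\sigma_y$. Keep only this term of the sum. Its weights contribute $e^{-o(N^2)}$.

Now write $\log|x|=\log\max(|x|,\delta)-\log^+(\delta/|x|)$. The first part is continuous and bounded below, and the second is controlled by (11). Letting $\delta\downarrow0$,
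$$
\liminf\frac1{N^2}\sum_{n=1}^{m-1}(m-n)\log\hat b_n^2\ \ge\iint\log|e-e'|\,d\sigma_y\,d\sigma_y=\int_0^y(y-x)\log b(x)^2\,dx. \tag{12}
$$
The equality holds because the logarithmic potential of $\omega_b$ is $\log b$ on $[-2b,2b]$, and these intervals are nested.

The function $b(x)^2$ is convex, decreasing and zero at $x=1$. Using tangent lines, it is an increasing limit of finite sums $\zeta(x)=\sum_kc_k(y_k-x)_+$ with $c_k>0$ and $0<y_k\le1$. For one such sum put $\zeta_n=\sum_kc_k(\lfloor y_kN\rfloor-n)_+/N$. By (12) and $\zeta\le b^2$,
$$\liminf\frac1N\sum_n\zeta_n\log(\hat b_n^2/\zeta_n)\ge0 .$$
The inequality $\log r\le r-1$ gives
$$(\hat b_n-\sqrt{\zeta_n})^2\le\hat b_n^2-\zeta_n-\zeta_n\log(\hat b_n^2/\zeta_n).$$
Moreover $N^{-1}\sum_n(\hat a_n^2+2\hat b_n^2)=\operatorname{tr}\hat H^2\to1=2\int_0^1b^2$. Combining these three facts,
$$
\limsup\frac1N\sum_n\Big[\hat a_n^2+2\big(\hat b_n-\sqrt{\zeta_n}\big)^2\Big]\le2\int_0^1(b^2-\zeta)\,dx .
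$$
Since $(b(n/N)-\sqrt{\zeta_n})^2\le b(n/N)^2-\zeta_n$, letting $\zeta\uparrow b^2$ proves (3).

Next we claim the weak convergence
$$
\frac1N\sum_{i,n}T_{in}\,\delta_{(n/N,\,e_i)}\longrightarrow dx\;\omega_{b(x)}(de). \tag{13}
$$
For Hermitian matrices and Lipschitz $f$, one has $\|f(Y)-f(Y')\|_{\rm HS}\le\operatorname{Lip}(f)\|Y-Y'\|_{\rm HS}$. So, with an error that vanishes as $\zeta\uparrow b^2$, we may replace the Lanczos matrix by the matrix $Y$ with zero diagonal and hoppings $\sqrt{\zeta(n/N)}$. These hoppings are bounded and vary continuously. As in [1], counting paths gives $f(Y)_{nn}\to\int f\,d\omega_{\sqrt{\zeta(x)}}$ for polynomial $f$ when $n/N\to x\in(0,1)$. Uniform approximation extends this to Lipschitz $f$, which proves (13).

The substitution $x\mapsto x^2$ shows that
$$\int_0^1x\,\omega_{b(x)}(dy)\,dx=\frac{e^{-y^2}}{2\sqrt\pi}\,dy ,$$
so (13) gives (4). Finally, Wick's formula gives $\mathbb E\operatorname{tr}e^{\lambda\hat H}\le e^{\lambda^2/2}$. This controls the tails, so (13) may also be tested against exponential weights. Hence
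$$
\frac{\mathcal C_{\rm plateau}}N\longrightarrow\frac{\tfrac12e^{\theta^2/4}}{e^{\theta^2/2}}=\tfrac12e^{-\theta^2/4}. \qquad ∎
$$

## 6 Discussion

In the models and temperature ranges above, the Krylov chain has length of order $2^K$, yet the thermofield double settles at a depth fixed by entropy. Its typical depth is an inverse Boltzmann probability. Its mean depth is $e^{S_{1/2}}$, because rare states of higher energy lie much further along the chain. This agrees qualitatively with the excess over $e^S$ found in [4]. In the regime of Theorem 3 the prefactor is also determined: the plateau is $(\frac12+o(1))\,Z(\beta/2)^2/Z(\beta)$.

No form of chaos was assumed, which supports the view in [1] that the TFD plateau does not diagnose it. By the same token, our level estimate is far weaker than level repulsion. It does not give the time at which the plateau is reached, and it does not address the conjectured covariances of the Lanczos coefficients.

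Three extensions remain open. Exactly translation-invariant systems are not covered, since we vary the couplings across a cut independently of the rest. For SYK at fixed $q$ and low temperature, the recursion (9) no longer contracts. In the double-scaling limit, any block large enough to contain an interaction meets a finite fraction of all terms, so a different decoupling would be needed.
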